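\documentclass[12pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,times}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}{\stackrel{i.p.}{\longrightarrow}}
\newcommand{\hf}{\widehat f}
\newcommand{\step}[1]{\smallskip\noindent\underline{\textit{#1}}}

\title{\Large\bf A Distribution-free Double Descent Peak in\\ Linear Discriminant Analysis with Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Gaussian models, the error of linear discriminant analysis (LDA) climbs to $1/2$ as the dimension $p$ approaches the sample size $n$. The same peak is seen on data far from these models, and we show that it needs no such model. Consider a balanced sample from two distributions on $\R^p$ that give no mass to hyperplanes, with conditional label probabilities bounded away from $0$ and $1$. Our main result is that, if $\limsup p/n\le1$, every affine score whose mean squared training error tends to zero has misclassification error tending to $1/2$ in probability, however the score is chosen. As a consequence, the error of pseudoinverse LDA tends to $1/2$ whenever $p/n\to1$, from either side. Nothing is assumed about moments, covariance matrices or dependence among the features. Under a weaker overlap condition, which includes the Gaussian model, we also prove finite-sample bounds in expectation for Fisher's rule and for all exact interpolators. They involve the square root of the distance to the threshold, up to a logarithm, and for Fisher's rule this exponent cannot be improved.
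\end{abstract}

\section{Introduction}\label{sec:intro}

Classifiers are now routinely trained with about as many features as observations. In this regime an unregularized linear rule can be much worse than the same rule with fewer features, or with many more. The effect was reported early in pattern recognition \citep{Vallet1989,Raudys1998,Duin2000}, and it is the peak of what is now called the double descent curve \citep{Belkin2019}.

\citet{Lu2026} compute this curve for linear discriminant analysis (LDA). For two Gaussian classes with a common covariance matrix, Mahalanobis distance $\Delta$ and $p/n\to\gamma<1$, the limiting error is
\begin{equation}\label{eq:gauss}
\Phi\left(-\frac{\sqrt{1-\gamma}\,\Delta^2}{2\sqrt{\Delta^2+4\gamma}}\right).
\end{equation}
For isotropic covariance they obtain a companion formula when $\gamma>1$, and both formulas tend to $1/2$ at $\gamma=1$. Their experiments suggest something more general. On the ARCENE mass-spectrometry data, for which they reject both normality and equality of covariances, the error still rises to $1/2$ at $p=n$.

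This paper asks whether that value is forced whatever the distribution of the features. We prove that it is, provided the features are in general position and the labels are noisy. The conclusion also goes beyond LDA: with at most about $n$ features, any affine function that fits the label values closely in mean square is asymptotically no better than a coin. No limiting spectrum is available at this level of generality, so our arguments use convex geometry and exchangeability in place of random matrix theory.

\subsection{Contributions}

All results assume a balanced sample and class distributions that give no mass to hyperplanes.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item For $p\le n-2$, we bound the distance between $1/2$ and the expected error of Fisher's rule; see Theorem~\ref{thm:under}. The bound is explicit and depends on the distributions only through two overlap parameters. In the Gaussian model it recovers the exponent $1/2$ of $1-\gamma$ in~\eqref{eq:gauss}.
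\item For $n-1\le p\le 2n-2$, we prove a bound of the same form simultaneously for all affine functions that interpolate the labels; see Theorem~\ref{thm:over}.
\item Our main result, Theorem~\ref{thm:main}, removes exact interpolation. If the label probabilities are bounded away from $0$ and $1$ and $p\le(1+o(1))n$, all affine functions with vanishing squared training error have error tending to $1/2$ in probability. Under the same noise condition, Theorem~\ref{thm:lda} deduces that the pseudoinverse rule of \citet{Lu2026} has error tending to $1/2$ whenever $p/n\to1$.
\end{enumerate}

\subsection{Related Literature}

Three lines of work are relevant: exact asymptotics for linear classifiers, distribution-free bounds for regression, and the geometry of random point sets.

Error formulas for Fisher's rule and its pseudoinverse and regularized versions are given by \citet{Raudys1998}, \citet{Wang2018}, \citet{Dobriban2018} and \citet{Lu2026}. \citet{Hastie2022} treat least squares regression. Such formulas describe the whole risk curve, but they require Gaussian data or a comparably structured feature model. We describe only the neighborhood of the peak, and require no feature model.

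The closest statistical results concern squared loss. Suppose that the noise variance is at least $\sigma^2$ and the design has full rank. \citet{Holzmuller2021}, building on \citet{Mourtada2022}, shows that the expected excess risk of ridgeless regression is at least $\sigma^2\min(n,p)/(|n-p|+1)$. \citet{Ghosh2023} show that any linear predictor with training loss at most $\tau\sigma^2$, $\tau<1$, has expected excess risk at least $\sigma^2(n/p)(1-\sqrt\tau)^2$. The latter bound stays finite at $p=n$, and they obtain a divergent one under a Mar\v{c}enko--Pastur assumption. \citet{Muthukumar2020} give high-probability bounds under tail conditions. These bounds do not determine the misclassification error. A large mean squared error may come from a few test points, and a huge score may have the correct sign. Our theorems control the sign at a typical test point.

Our geometric input is the inequality of \citet{Wagner2001}, a continuous form of the Upper Bound Theorem for polytopes. \citet{Leroux2023} combines it with projections to prove that random polytopes from arbitrary distributions are neighborly, and Lemma~\ref{lem:rel} uses the same projection step. \citet{Devroye2011} show that a hyperplane through $d$ random points of a set in $\R^d$ splits it almost evenly. Lemma~\ref{lem:bisect} is a version of this fact that is uniform over all hyperplanes through fewer than $d$ points. Its proof uses Gale duality and a sampling argument in the manner of \citet{Clarkson1989}. What we add is the link to classification through the overlap of the classes, and the passage from exact to approximate interpolation.

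\subsection{Organization}

Section~\ref{sec:setup} defines the classifiers. Section~\ref{sec:results} states and interprets the theorems. Section~\ref{sec:examples} applies them to non-Gaussian and noisy data, and Section~\ref{sec:conclusion} lists open questions. All proofs are in Appendix~\ref{app}.

\section{LDA Setup}\label{sec:setup}

Let $P_1,P_2$ be probability distributions on $\R^p$ and let $n$ be even. The training sample consists of independent points $x_1,\dots,x_n$, with $n/2$ drawn from each distribution. We code the classes by $\ell_1=1$ and $\ell_2=-1$, and put $y_i=\ell_k$ if $x_i$ is in class $k$.

An affine function $f$ assigns $x$ to class $1$ when $f(x)>0$. Its class-wise errors, misclassification error and training loss are
\[
e_1(f):=P_1(f\le0),\quad e_2(f):=P_2(f>0),\quad R(f):=\frac{e_1(f)+e_2(f)}2,\quad
L(f):=\frac1n\sum_{i=1}^n\{y_i-f(x_i)\}^2 .
\]
We call $f$ an \emph{interpolator} if $L(f)=0$. Let $\widehat\mu_1,\widehat\mu_2$ be the class sample means and $d:=\widehat\mu_1-\widehat\mu_2$. Let $W$ be the within-class matrix of sums of squares and products, so that $W/n$ is the pooled covariance matrix.

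\begin{definition}[Pseudoinverse LDA]\label{def:lda}
With $W^+$ the Moore--Penrose inverse of $W$, the LDA score and its error are
\[
\widehat\xi(x):=\Bigl(x-\frac{\widehat\mu_1+\widehat\mu_2}2\Bigr)^{\!\top}W^+d,\qquad R_{\rm LDA}:=R(\widehat\xi).
\]
\end{definition}

This is the classifier of \citet{Lu2026}. Put $D:=d^\top W^+d$. On the training sample, $\widehat\xi$ has class means $\pm D/2$ and within-class sum of squares $D$. Regressing the labels on it gives
\begin{equation}\label{eq:loss}
\min_{a\ge0}L(a\widehat\xi)=\frac1{1+nD/4}.
\end{equation}
When $W$ is invertible, $\widehat\xi$ is Fisher's score, and the optimal multiple in~\eqref{eq:loss} is the least squares affine fit to the labels. When $W$ is singular, $\widehat\xi$ is in general not a multiple of any interpolator.

\section{Main Results}\label{sec:results}

We use two assumptions. The distributions may change arbitrarily with $n$ and $p$.

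\begin{assumption}\label{as:gp}
Every affine hyperplane in $\R^p$ has probability zero under $P_1$ and $P_2$.
\end{assumption}

\begin{assumption}\label{as:overlap}
For given $\rho\in(0,1]$ and $\varepsilon\in[0,1)$, every Borel set $A$ satisfies
\[
P_1(A)\le\rho^{-1}P_2(A)+\varepsilon,\qquad P_2(A)\le\rho^{-1}P_1(A)+\varepsilon .
\]
\end{assumption}

Assumption~\ref{as:gp} holds for all distributions with densities. It ensures that $p$ is the true dimension; repeating one feature $p$ times would produce no peak. Assumption~\ref{as:overlap} takes the place of a bounded Mahalanobis distance. Some overlap is needed, since otherwise one feature could almost equal the label.

The case $\varepsilon=0$ says that, under equal priors,
\begin{equation}\label{eq:noise}
\eta\le\Pb(y=1\mid x)\le1-\eta,\qquad \eta:=\rho/(1+\rho),
\end{equation}
and it implies $\operatorname{Var}(y\mid x)\ge\rho$. The homoscedastic Gaussian model has a log-likelihood ratio with law $\mathcal N(\pm\Delta^2/2,\Delta^2)$. It therefore satisfies Assumption~\ref{as:overlap} for every $\varepsilon\in(0,1)$, with
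\begin{equation}\label{eq:rho}
\rho=\exp\bigl\{-\Delta^2/2-\Delta\sqrt{2\log(1/\varepsilon)}\bigr\}.
\end{equation}
For integers $1\le\kappa\le n$ we write $\Lambda(\kappa):=\kappa\log(\mathrm en/\kappa)$.

\subsection{Under-parameterized Regime}

For $p\le n-2$ the matrix $W$ is almost surely invertible, and Definition~\ref{def:lda} gives Fisher's rule.

\begin{theorem}\label{thm:under}
Under Assumptions~\ref{as:gp} and~\ref{as:overlap}, if $1\le p\le n-2$, then
\[
\Bigl|\E\,e_k(\widehat\xi)-\frac12\Bigr|\le\frac\varepsilon2+\sqrt{\frac{\Lambda(n-p)}{\rho n}},\qquad k=1,2 .
\]
The same bound holds for $|\E R_{\rm LDA}-1/2|$.
\end{theorem}

With $\gamma=p/n$, the bound equals
\[
\frac\varepsilon2+\sqrt{\frac{1-\gamma}{\rho}\log\frac{\mathrm e}{1-\gamma}} .
\]
In the Gaussian model with fixed $\Delta$, take $\varepsilon=1-\gamma$ in~\eqref{eq:rho}. The bound is then $(1-\gamma)^{1/2-o(1)}$ as $\gamma\uparrow1$, while the limit~\eqref{eq:gauss} differs from $1/2$ by a quantity of exact order $(1-\gamma)^{1/2}$. Hence the square root in Theorem~\ref{thm:under} cannot be replaced by a higher power.

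\subsection{Over-parameterized Regime}

For $p\ge n-1$, interpolators exist almost surely. The next result covers all of them at once.

\begin{theorem}\label{thm:over}
Under Assumptions~\ref{as:gp} and~\ref{as:overlap}, if $n-1\le p\le2n-2$, then
\[
\E\sup_{f:\,L(f)=0}\Bigl|e_k(f)-\frac12\Bigr|\le\frac\varepsilon2+5\sqrt{\frac{\Lambda(p+2-n)}{\rho n}},\qquad k=1,2 ,
\]
where the supremum is over affine functions.
\end{theorem}

The supremum includes the minimum-norm interpolator for every norm. It also includes the interpolator that would be chosen by someone who knew $P_1$ and $P_2$. Suppose that, for each $\varepsilon>0$, Assumption~\ref{as:overlap} holds with a $\rho$ that does not depend on $n$. Then the left-hand sides in Theorems~\ref{thm:under} and~\ref{thm:over} tend to zero when $p/n\to1$. A second descent by interpolation therefore needs a surplus of features proportional to $n$.

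The reason is geometric. Let $\nu$ be a distribution that is a component of both classes. An interpolator equals $1$ at many independent draws from $\nu$, and $-1$ at many others. With few spare parameters, each of the parallel hyperplanes $\{f=1\}$ and $\{f=-1\}$ must nearly bisect $\nu$. The decision boundary lies between them, so it nearly bisects $\nu$ as well.

\subsection{Approximate Interpolation and the Peak}

Theorem~\ref{thm:over} does not extend to approximate fits by continuity. Near the threshold, a small change in the fitted values can change almost all test scores by a large amount. Under~\eqref{eq:noise}, the conclusion holds nevertheless.

\begin{theorem}\label{thm:main}
For every $\rho\in(0,1]$ and $t>0$ there are $\delta>0$ and $n_0$, depending only on $\rho$ and $t$, with the following property. Let $n\ge n_0$ and $p\le(1+\delta)n$, and let Assumptions~\ref{as:gp} and~\ref{as:overlap} hold with $\varepsilon=0$. Then, with probability at least $1-t$, every affine function $f$ with $L(f)<\delta$ satisfies
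\[
\Bigl|e_k(f)-\frac12\Bigr|\le t,\qquad k=1,2 .
\]
\end{theorem}

Thus, with at most about $n$ features, an affine score can beat random guessing by a fixed margin only if its training loss stays bounded away from zero. The theorem concerns fitting the label values. A score that merely has the correct sign on the training sample, such as a maximum-margin score, need not have small $L(f)$.

To apply Theorem~\ref{thm:main} to LDA, we show that the loss~\eqref{eq:loss} vanishes on both sides of the threshold.

\begin{theorem}\label{thm:lda}
Let Assumptions~\ref{as:gp} and~\ref{as:overlap} hold with $\varepsilon=0$ and a fixed $\rho$. If $n\to\infty$ and $p/n\to1$, then the classifier of Definition~\ref{def:lda} satisfies
\[
R_{\rm LDA}\ip\frac12 ,
\]
where $\ip$ denotes convergence in probability.
\end{theorem}

Since the distributions may vary with $n$, the statement is uniform. For each $t>0$ there is a window $|p/n-1|\le\delta(\rho,t)$ in which, for all large $n$, every pair of distributions allowed by the theorem has $\Pb(|R_{\rm LDA}-1/2|>t)\le t$. The peak thus has height $1/2$ and a width proportional to $n$. The proofs of Theorems~\ref{thm:main} and~\ref{thm:lda} are qualitative, and we do not give an explicit $\delta$.

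\section{Consequences for Specific Models}\label{sec:examples}

\subsection{Non-Gaussian Data}

Let $x=\mu_k+\tau\Sigma^{1/2}g$ in class $k$, where $g$ is standard normal and $\tau>0$ is an independent scale with a fixed law. This includes every multivariate $t$ distribution. Suppose that $(\mu_1-\mu_2)^\top\Sigma^{-1}(\mu_1-\mu_2)$ is bounded. Conditioning on $\tau$ and using~\eqref{eq:rho} gives Assumption~\ref{as:overlap} for every $\varepsilon>0$, with $\rho$ free of $p$. Theorems~\ref{thm:under} and~\ref{thm:over} therefore apply, even when no moments exist.

Assumption~\ref{as:overlap} is inherited by any measurable transformation of the inputs. If the inputs have densities on a connected open set, Assumption~\ref{as:gp} holds for analytic features $\phi_1,\dots,\phi_p$ whenever $1,\phi_1,\dots,\phi_p$ are linearly independent. This covers polynomial and Fourier features, however strongly dependent they are.

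\subsection{Noisy Observations}

Take any two distributions satisfying Assumption~\ref{as:gp}, even with disjoint supports. Flip each label with probability $\eta\in(0,1/2)$, and balance the sample on the observed labels. Then~\eqref{eq:noise} holds and all four theorems apply. The error $R^\circ$ against the clean labels satisfies $R-1/2=(1-2\eta)(R^\circ-1/2)$, so it also tends to $1/2$. Any fixed rate of label noise therefore reduces LDA to guessing at the threshold, although the clean problem may be perfectly solvable.

\section{Conclusion}\label{sec:conclusion}

For features in general position and uniformly noisy labels, the double descent peak of LDA reaches random guessing whatever the class distributions. It shares this fate with every affine score that nearly fits the label values using at most about $n$ features. Under weaker overlap, the same height is reached in expectation by Fisher's rule and by all exact interpolators, with explicit bounds.

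Several questions remain. We do not know the optimal $\delta$ in Theorem~\ref{thm:main}, or whether that theorem holds under the weaker overlap condition. The logarithm in Theorems~\ref{thm:under} and~\ref{thm:over} may be removable. Finally, our results limit how soon a second descent can begin, but they do not assert that one occurs.

\appendix
\section{Theoretical Proofs}\label{app}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $z:=(1,x^\top)^\top$ and $z_i:=(1,x_i^\top)^\top$. Put $B(j,\kappa):=\sum_{i\le\kappa}\binom ji$, so that $B(j,\kappa)\le \mathrm e^{\Lambda(\kappa)}$ for $j\le n$ and $1\le\kappa\le n$. Besides Sauer's lemma and the Efron--Stein inequality, we use three published results.
\begin{itemize}[itemsep=0pt]
\item[(W)] \citep[Corollary~3.7]{Wagner2001} If $j>\kappa\ge1$ and $v_1,\dots,v_j$ are i.i.d.\ in $\R^{j-\kappa}$, then
\[
\Pb\bigl(0\in\operatorname{int}\operatorname{conv}\{v_1,\dots,v_j\}\bigr)\le2^{1-j}B(j-1,\kappa-1)\le2^{-j}B(j,\kappa).
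\]
The result is stated there for laws with a density. The event is open, so the general case follows by adding vanishing Gaussian noise. The event occurs whenever the $v_i$ span the space and have a linear dependence with all coefficients positive.
\item[(T)] \citep{Talagrand1996} If $Y$ has independent coordinates in $[-1,1]$ and $\psi$ is convex and $1$-Lipschitz, then $\Pb(|\psi(Y)-\operatorname{med}\psi(Y)|\ge u)\le4\mathrm e^{-u^2/16}$.
\item[(R)] \citep{Rogozin1961} Let $Y_i$ be independent signs that take each value with probability at least $\eta$. If at least $m$ of the numbers $a_i$ satisfy $|a_i|\ge\tau$, then $\Pb(|\sum a_iY_i|\le u)\le C(1+u/\tau)/\sqrt{\eta m}$, with $C$ absolute.
\end{itemize}

\subsection{Geometric Lemmas}

A finite-dimensional space $H$ of functions is \emph{regular} for a distribution $\nu$ if each nonzero $h\in H$ is nonzero $\nu$-almost everywhere. Evaluation at $m$ independent draws from $\nu$ then has rank $\min(m,\dim H)$ almost surely.

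A \emph{relation} among points $x_1,\dots,x_N$ is a vector $c\in\R^N$ with $\sum_ic_ih(x_i)=0$ for all $h\in H$. Let $Q$ be the orthogonal projection onto the space of relations. Its columns $g_1,\dots,g_N$ are the \emph{Gale vectors} of the points. They have two elementary properties.
\begin{itemize}[itemsep=0pt]
\item[(G1)] $\sum_ih(x_i)g_i=0$ for every $h\in H$.
\item[(G2)] The relations orthogonal to $\{g_i:i\in I\}$ are those that vanish on $I$, that is, the relations among the remaining points.
\end{itemize}
When $H$ is the space of affine functions, the Sherman--Morrison formula also gives
\begin{equation}\label{eq:lev}
\|g_i\|^{-2}=Q_{ii}^{-1}=1+z_i^\top\Bigl(\sum_{l\ne i}z_lz_l^\top\Bigr)^{-1}z_i
\end{equation}
whenever the inverse exists. In the next two lemmas, $1\le m,\kappa\le n$, $\Lambda=\Lambda(\kappa)$, the space $H$ is regular for $\nu$, and $x_1,\dots,x_m$ are i.i.d.\ from $\nu$.

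\begin{lemma}\label{lem:rel}
Suppose that $\dim H\ge m-\kappa$. Let $M$ be the largest number of positive entries in a relation among $x_1,\dots,x_m$. Then $\E M\le m/2+\sqrt{m\Lambda/2}$.
\end{lemma}

\begin{proof}
Shrinking $H$ can only increase $M$, so assume $\dim H=\max(m-\kappa,0)$. Fix a set $I$ of $j>\kappa$ indices and condition on the other points. The functions in $H$ that vanish at those points form a regular space of dimension $j-\kappa$. Evaluating a basis at $x_i$, $i\in I$, gives i.i.d.\ vectors $v_i$ that span $\R^{j-\kappa}$. Every relation $c$ satisfies $\sum_{i\in I}c_iv_i=0$. By (W), the probability that some relation is positive on all of $I$ is at most $2^{-j}\mathrm e^\Lambda$. For $j\le\kappa$ this bound is at least one. Hence
\[
\E\binom Mj\le\mathrm e^\Lambda\binom mj2^{-j}\qquad\text{for all }j .
\]
Multiply by $(\mathrm e^u-1)^j$, where $u>0$, and sum over $j$. This gives
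\[
\E\,\mathrm e^{uM}\le\mathrm e^\Lambda\{(1+\mathrm e^u)/2\}^m\le\exp(\Lambda+um/2+u^2m/8).
\]
Apply Jensen's inequality with $u=\sqrt{8\Lambda/m}$.
\end{proof}

\begin{lemma}\label{lem:bisect}
Suppose that $\dim H\le m+\kappa$. Let $T$ be the supremum of $|\nu(h>0)-1/2|$ over nonzero $h\in H$ that vanish at $x_1,\dots,x_m$, with $T=0$ if there are none. Then, for $t>0$,
\[
\Pb(T\ge t)\le2\exp(\Lambda-0.9\,mt^2),\qquad \E T^2\le\frac{5\Lambda}{m+1}.
\]
\end{lemma}

\begin{proof}
If $\dim H\le m$, then $T=0$ almost surely. Since $\Lambda(\cdot)$ is increasing, we may assume $\dim H=m+\kappa$. Draw $j$ further points from $\nu$, where $\kappa<j\le m$. Let $A$ be the event that some $h\in H$ vanishes at the old points and is positive at the new ones. As $h$ may be replaced by $-h$, we have $\E(1/2+T)^j\le\Pb(A)$.

The relations among the $m+j$ points form a space of dimension $j-\kappa$. Any $j$ Gale vectors span it, by (G2), because $m$ points have no nonzero relation. Call a $j$-set of indices \emph{enclosing} if the origin is interior to the convex hull of its Gale vectors in this space. On $A$, the set of new indices is enclosing, by (G1). By exchangeability, $\Pb(A)$ is at most the expected fraction of $j$-sets that are enclosing.

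Fix the points and sample $j$ indices uniformly with replacement. They are distinct with probability $\prod_{i<j}\{1-i/(m+j)\}\ge\mathrm e^{-j^2/(2m)}$. By (W), the fraction of enclosing sets is therefore at most $2^{-j}\mathrm e^{\Lambda+j^2/(2m)}$. Thus
\[
\E(1+2T)^j\le\exp\{\Lambda+j^2/(2m)\},\qquad 0\le j\le m,
\]
where the case $j\le\kappa$ is trivial.

For $t\le1/2$, put $a=\log(1+2t)\ge2t\log2$ and let $j$ be the integer nearest to $ma$. Markov's inequality gives $\Pb(T\ge t)\le\exp(\Lambda+1/8-ma^2/2)$, which implies the tail bound. Integrating it gives $\E T^2\le(\Lambda+1+\log2)/(0.9m)$. The second claim follows because $\Lambda\ge1+\log2$.
\end{proof}

\begin{lemma}\label{lem:angle}
Let $u_1,\dots,u_N$, $N\ge2m$, be random unit vectors whose Gram matrix is exchangeable. Suppose that they span a space of dimension at most $m+\kappa$ and that $u_1,\dots,u_m$ are linearly independent. Then
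\[
\E\dist^2\bigl(u_N,\operatorname{span}\{u_1,\dots,u_m\}\bigr)\le2\sqrt{\kappa/m}.
\]
\end{lemma}

\begin{proof}
Within the span of all the vectors, let $\Pi$ project onto the orthogonal complement of $u_1,\dots,u_m$. Then $\|\Pi\|_F^2\le\kappa$. Put $C_j=j^{-1}\sum_{i\le j}u_iu_i^\top$. Exchangeability gives
\[
\E\|C_N-C_m\|_F^2=\bigl\{1-\E(u_1^\top u_2)^2\bigr\}\Bigl(\frac1m-\frac1N\Bigr)\le\frac1m .
\]
Since $\Pi C_m=0$, we obtain $(1-m/N)\,\E\|\Pi u_N\|^2=\E\tr\{\Pi(C_N-C_m)\}\le\sqrt{\kappa/m}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:under} and~\ref{thm:over}}

By symmetry, it suffices to treat $e_1$.

\step{A common component.}
Write the measure $\min(P_1,\rho^{-1}P_2)$ as $a\nu$, where $\nu$ is a probability distribution. Assumption~\ref{as:overlap} gives $a\ge1-\varepsilon$. By Assumption~\ref{as:gp}, every space of affine functions is regular for $\nu$. Since $P_1\ge a\nu$,
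\begin{equation}\label{eq:transfer}
e_1(f)-\tfrac12=a\bigl\{\nu(f\le0)-\tfrac12\bigr\}+\vartheta(f),\qquad|\vartheta(f)|\le\varepsilon/2 .
\end{equation}
Also $P_2\ge\rho a\nu$. We may therefore generate the sample as follows. Mark each class-$k$ index independently with probability $\pi_k$, where $\pi_1=a$ and $\pi_2=\rho a$. Draw marked points from $\nu$, and unmarked points from the normalized remainder of $P_k$. The number $m_k$ of marked class-$k$ points is binomial, so
\begin{equation}\label{eq:binom}
\E\frac1{m_k+1}\le\frac2{n\pi_k}\le\frac2{\rho an}.
\end{equation}
In both proofs we fix $k$, and condition on the marks and on all training points other than the marked class-$k$ points.

\begin{proof}[Proof of Theorem~\ref{thm:under}]
Put $\kappa=n-p$ and $\Lambda=\Lambda(\kappa)$. Let $\hf$ be the least squares affine fit, which is a positive multiple of $\widehat\xi$. Add an independent point $x\sim\nu$ with label $\ell_k$. Together with the marked class-$k$ points, it forms a group of $m=m_k+1$ i.i.d.\ points with the same label. The affine functions that vanish at the other $n+1-m$ points form a space $H$ with $\dim H\ge m-\kappa$.

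Fit least squares to all $n+1$ points. The residual vector is orthogonal to every affine function, so its restriction to the group is a relation for $H$. So is the negative of that restriction. The residuals in the group are exchangeable, and the residual at $x$ is a positive multiple of $\ell_k-\hf(x)$. By Lemma~\ref{lem:rel}, each of the events $\hf(x)<\ell_k$ and $\hf(x)>\ell_k$ has conditional probability at most $1/2+\sqrt{\Lambda/(2m)}$.

Put $u=\sqrt{\Lambda/(\rho an)}$. Averaging with~\eqref{eq:binom}, for $k=1$ and $k=2$, gives
\[
\E\,\nu(\hf\le0)\le\E\,\nu(\hf<1)\le\tfrac12+u,\qquad
\E\,\nu(\hf>0)\le\E\,\nu(\hf>-1)\le\tfrac12+u .
\]
The theorem follows from~\eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Put $\kappa=p+2-n$ and $\Lambda=\Lambda(\kappa)$. Consider the pairs $(g,\alpha)$, with $g$ affine and $\alpha\in\R$, such that $g(x_i)=\alpha y_i$ at the $n-m_k$ conditioned points. These points are affinely independent, so the pairs form a space of dimension $m_k+\kappa$. Let $H$ consist of the corresponding functions $g-\alpha\ell_k$.

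For every interpolator $f$, the function $f-\ell_k$ is a nonzero member of $H$ that vanishes at the marked class-$k$ points. Let $T_k$ be the supremum in Lemma~\ref{lem:bisect}. Simultaneously for all interpolators,
\[
\nu(f\le0)\le\nu(f<1)\le\tfrac12+T_1,\qquad\nu(f>0)\le\nu(f>-1)\le\tfrac12+T_2 .
\]
The second-moment bound in Lemma~\ref{lem:bisect} also holds trivially when $m_k=0$. By~\eqref{eq:binom},
\[
\E\max(T_1,T_2)\le(\E T_1^2+\E T_2^2)^{1/2}\le\sqrt{20\Lambda/(\rho an)} .
\]
Now apply~\eqref{eq:transfer}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

From now on $\varepsilon=0$ and $\rho$ is fixed. An \emph{i.i.d.\ sample} consists of independent pairs $(x_i,y_i)$, where $y_i$ is a fair sign and $x_i\sim P_k$ given $y_i=\ell_k$. Its points have law $\bar P=(P_1+P_2)/2$. Given the points, the labels are independent and satisfy~\eqref{eq:noise}.

An i.i.d.\ sample of size $n'=n-\lceil n^{2/3}\rceil$ can be coupled so that it is contained in the balanced sample with probability tending to one. To do so, extend each class to an infinite i.i.d.\ sequence, draw $n'$ fair signs, and give each sign the next unused point of its class.

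\begin{proposition}\label{prop:iid}
Let Assumptions~\ref{as:gp} and~\ref{as:overlap} hold with $\varepsilon=0$ and fixed $\rho$. Take an i.i.d.\ sample of size $n\to\infty$, and integers $1\le s=o(n)$. Suppose that $p+1=n+\kappa$ with $0\le\kappa\le s$. Let $\hf$ be any random affine function whose residuals $r_i=\hf(x_i)-y_i$ satisfy $\|r\|^2\le s$. Then $e_k(\hf)\ip1/2$ for $k=1,2$.
\end{proposition}

\begin{proof}
We first show that $|\hf|$ is large at a typical point, compared with a scale given by leverage. We then add a Gaussian function at that scale. The addition changes few signs, and it turns $\hf$ into an exact interpolator of new responses to which Lemma~\ref{lem:bisect} applies.

Let $x,x_{n+1},x_{n+2},\dots$ be i.i.d.\ from $\bar P$, independent of the sample and of $\hf$. For $j\ge s$, put
\[
S_j=\sum_{i\le n+j}z_iz_i^\top,\qquad b_j(x)=(1+z^\top S_j^{-1}z)^{1/2}.
\]
Then $b_j(x)\ge1$, and $b_j(x)$ is nonincreasing in $j$. All relations below are for the space of affine functions.

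\step{Separation of scales.}
Let $s\le j<j'\le n$. The Gale vectors of $x_1,\dots,x_{n+j'},x$ span a space of dimension $j'+1-\kappa$. By (G2), those with indices in $I=\{n+j+1,\dots,n+j'\}$ are linearly independent. By (G2) and~\eqref{eq:lev}, the Gale vector of $x$ has length $1/b_{j'}(x)$, and its distance from $\operatorname{span}\{g_i:i\in I\}$ is $1/b_j(x)$. Lemma~\ref{lem:angle}, applied to the normalized Gale vectors, gives
\begin{equation}\label{eq:scales}
\E\,\frac{b_{j'}(x)^2}{b_j(x)^2}\le2\sqrt{\frac{j+1}{j'-j}} .
\end{equation}

Choose integers $J\to\infty$ so slowly that $sJ^{3J}=o(n)$. The function $\varphi(j)=\Pb(|\hf(x)|\le b_j(x))$ is nonincreasing. Hence some $l\in\{0,\dots,J-1\}$ satisfies $\varphi(sJ^{3l})-\varphi(sJ^{3l+3})\le1/J$. Put $j_i=sJ^{3l+i}$ for $i=0,1,2,3$. By~\eqref{eq:scales},
\begin{equation}\label{eq:ratio}
b_{j_{i+1}}(x)/b_{j_i}(x)\ip0,\qquad i=0,1,2 .
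\end{equation}
Let $c=\rho/12$ and $U=\{|\hf(x)|\le c\,b_{j_2}(x)\}$. Since $\varphi(j_0)-\varphi(j_3)\to0$ and $\Pb(b_{j_3}(x)>c\,b_{j_2}(x))\to0$,
\begin{equation}\label{eq:gap}
\Pb\bigl(U^c\cap\{|\hf(x)|\le b_{j_0}(x)\}\bigr)\to0 .
\end{equation}
The next three steps show that $\Pb(U)\to0$.

\step{A low-dimensional approximation.}
For $i\le n+j_1$, put $w_i(x)=z_i^\top S_{j_1}^{-1}z$. Every affine $f$ satisfies $f(x)=\sum_iw_i(x)f(x_i)$, and $\sum_iw_i(x)^2\le b_{j_1}(x)^2$. Define
\[
v(x)=\frac{(w_1(x),\dots,w_n(x))^\top}{b_{j_1}(x)},\qquad C=\int v(x)v(x)^\top\,d\bar P(x).
\]
Then $\tr C\le1$. Let $\Pi$ project onto the span of $s$ leading eigenvectors of $C$, and put $\bar y_i=\E(y_i\mid x_i)$. For $\theta=(\theta',\theta'')\in\operatorname{range}(\Pi)\times\R^{j_1}$, define
\[
f_\theta(x)=\sum_{i\le n}w_i(x)(\bar y_i+\theta_i')+\sum_{i\le j_1}w_{n+i}(x)\theta_i'' .
\]
This family is affine in $\theta$, has $s+j_1$ parameters, and is determined by $x_1,\dots,x_{n+j_1}$. For $\widehat\theta=(\Pi r,(\hf(x_{n+i}))_{i\le j_1})$,
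\[
\frac{\hf(x)-f_{\widehat\theta}(x)}{b_{j_1}(x)}=v(x)^\top(y-\bar y)+v(x)^\top(I-\Pi)r .
\]
The first term has second moment at most one, because the labels are conditionally independent. So has the second, because the remaining eigenvalues of $C$ are at most $1/s$ and $\|r\|^2\le s$. By~\eqref{eq:ratio}, $\hf(x)-f_{\widehat\theta}(x)=o_p(b_{j_0}(x))$.

On $U$ we have $|\hf(x)|\le c\,b_{j_2}(x)=o_p(b_{j_0}(x))$. Off $U$, we have $|\hf(x)|>b_{j_0}(x)$ except with vanishing probability, by~\eqref{eq:gap}. Hence
\begin{equation}\label{eq:sym}
\Pb\bigl(U\,\triangle\,\{|f_{\widehat\theta}(x)|\le b_{j_0}(x)/2\}\bigr)\to0 .
\end{equation}

\step{Counting the sets where $\hf$ is small.}
Let $N=n+j_2+1$, $G=\{n+1,\dots,N\}$ and $G'=\{n+j_1+1,\dots,N\}$. Let $Q$ and $g_i$ refer to $x_1,\dots,x_N$, and put $u_i=g_i/\|g_i\|$. Define
\[
\widehat F=\{i\in G':|\hf(x_i)|\,\|g_i\|\le c\},\qquad
F_\theta=\{i\in G':|f_\theta(x_i)|\le b_{j_0}(x_i)/2\}.
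\]
The objects $\hf$, $f_{\widehat\theta}$ and $b_{j_0}$ do not depend on the points indexed by $G'$. By~\eqref{eq:lev}, each of those points can therefore play the role of $x$. This gives $\E|\widehat F|=|G'|\,\Pb(U)$ and, by~\eqref{eq:sym}, $\E|\widehat F\triangle F_{\widehat\theta}|=o(j_2)$.

Given the points, $F_\theta$ is determined by $2|G'|$ affine inequalities in $s+j_1=o(j_2)$ variables. By Sauer's lemma it takes at most $B(2|G'|,s+j_1+1)=\mathrm e^{o(j_2)}$ values. Let $\mathcal F$ consist of the subsets of $G'$ within Hamming distance $\alpha_nj_2$ of one of these values, where $\alpha_n\to0$ sufficiently slowly. Then $\mathcal F$ depends only on $x_1,\dots,x_N$, and
\begin{equation}\label{eq:family}
|\mathcal F|\le\mathrm e^{o(j_2)},\qquad\Pb(\widehat F\in\mathcal F)\to1,
\end{equation}
where the bound on $|\mathcal F|$ is deterministic.

\step{Excluding each large set.}
For $F\subset G'$, let $Q_F$ project onto the relations that vanish on $G\setminus F$. Its rank is at least $|F|-\kappa$. Extend vectors in $\R^n$ by zeros to $\R^N$, and put
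\[
Z_F=\Bigl\{\sum_{i\in F}a_iQ_Fu_i:\ |a_i|\le c\Bigr\},\qquad\psi_F(y)=\dist(Q_Fy,Z_F).
\]
The function $\psi_F$ is convex and $1$-Lipschitz. The projection $Q_F$ annihilates the vector of values of $\hf$, so
\[
Q_Fy=-Q_Fr-\sum_{i\in F}\hf(x_i)\|g_i\|\,Q_Fu_i .
\]
Taking $F=\widehat F$ yields
\begin{equation}\label{eq:close}
\psi_{\widehat F}(y)\le\|r\|\le\sqrt s=o(\sqrt{j_2}).
\end{equation}

Fix $\tau>0$. By exchangeability, $\E\sum_{i\in G}Q_{ii}\le|G|^2/N=o(j_2)$. So, with probability tending to one, $\kappa+\sum_{i\in G}Q_{ii}\le\tau j_2/4$. Condition on points for which this holds, and fix $F$ with $|F|\ge\tau j_2$. Since $(Q_F)_{ii}\le Q_{ii}$, we have $\sum_{i\le n}(Q_F)_{ii}\ge3|F|/4$.

Let $y'$ be a conditionally independent copy of $y$. The coordinates of $y-y'$ are independent and centered, with variances in $[2\rho,2]$. The vector $Q_F(y-y')$ lies within $\psi_F(y)+\psi_F(y')$ of $2Z_F$. Expanding the squared distance gives
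\[
\{\psi_F(y)+\psi_F(y')\}^2\ge\|Q_F(y-y')\|^2-4c\sum_{i\in F}|(y-y')^\top Q_Fu_i| .
\]
Taking conditional expectations,
\[
4\,\E\psi_F(y)^2\ge\bigl(\tfrac32\rho-4\sqrt2\,c\bigr)|F|\ge\rho|F| .
\]
By (T), $\psi_F(y)$ is within $8$ of its median in $L^2$. The median is thus at least $\sqrt{\rho|F|}/2-8$. A second use of (T) shows that, for large $n$, the conditional probability of $\psi_F(y)\le\sqrt s$ is at most $4\exp(-\rho\tau j_2/100)$.

A union bound over $\mathcal F$, with~\eqref{eq:family} and~\eqref{eq:close}, now gives $\Pb(|\widehat F|\ge\tau j_2)\to0$. As $\tau$ is arbitrary, $\Pb(U)\to0$. By~\eqref{eq:gap} and~\eqref{eq:ratio},
\begin{equation}\label{eq:large}
|\hf(x)|/b_{j_1}(x)\ip\infty .
\end{equation}

\step{Gaussian perturbation.}
Write $j=j_1$. Let $\omega\sim\mathcal N(0,I_{n+j})$ be independent of everything else, and put $h(x)=\sum_{i\le n+j}w_i(x)\omega_i$. Then $h$ is affine and $h(x)=O_p(b_j(x))$.

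Given the points, the values of $h$ at $x_1,\dots,x_{n+j}$ are centered Gaussian. Their covariance matrix $V$ is a projection of rank $n+\kappa$. By the Cauchy--Binet formula, its principal minors of order $n+\kappa$ sum to one. Choose an index set $I_0$ of that size, depending only on the points, with
\[
\det V_{I_0I_0}\ge\binom{n+j}{n+\kappa}^{-1}=\mathrm e^{-o(n)} .
\]
The eigenvalues of $V_{I_0I_0}$ are at most one. So the density of $(h(x_i))_{i\in I_0}$ is at most $\mathrm e^{o(n)}$ times the standard normal density. The same holds for the marginal on $I_1=I_0\cap\{1,\dots,n\}$, and $|I_1|\ge n-j$.

Put $\zeta_i=r_i+h(x_i)$ for $i\in I_1$, and let the other coordinates of $\zeta\in\R^n$ be independent standard normal variables. Then
\begin{equation}\label{eq:exact}
(\hf+h)(x_i)=y_i+\zeta_i,\qquad i\in I_1 .
\end{equation}
Let $\Pb_0$ be the law under which $\zeta$ is instead standard normal and independent of the sample. Given the sample, the added points and $\hf$, the actual law of $\zeta$ is at most $\mathrm e^{o(n)}$ times a law $\mathcal N(r',I_n)$ with $\|r'\|^2\le s$. The likelihood ratio of that law to $\mathcal N(0,I_n)$ has second moment at most $\mathrm e^s$. By the Cauchy--Schwarz inequality, every event $A$ determined by the sample and $\zeta$ satisfies
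\begin{equation}\label{eq:change}
\Pb(A)\le\mathrm e^{o(n)}\,\Pb_0(A)^{1/2}.
\end{equation}

\step{Conclusion.}
Let $\nu=P_1\otimes\mathcal N(0,1)$ be the law of a pair $(x,\zeta_0)$, and fix $t>0$. Let $A$ be the event that, for some $I\subset\{1,\dots,n\}$ with $|I|\ge n-j$ and some affine $g$,
\[
g(x_i)=y_i+\zeta_i\ \ (i\in I),\qquad\bigl|\nu\{g(x)>1+\zeta_0\}-\tfrac12\bigr|\ge t .
\]
To bound $\Pb_0(A)$, condition on the labels. Outside an event of exponentially small probability, every such $I$ contains $m\ge n/3$ class-$1$ indices. Fix $I$ and condition also on the class-$2$ pairs $(x_i,\zeta_i)$. Let $H$ consist of the functions
\[
(x,\zeta_0)\mapsto g(x)-\alpha(1+\zeta_0),
\]
where $g$ is affine and $g(x_i)=\alpha(y_i+\zeta_i)$ at the class-$2$ indices of $I$. This space is regular for $\nu$. Its dimension is at most $p+2-(|I|-m)\le m+\kappa+j+1$. The class-$1$ pairs are i.i.d.\ from $\nu$, so Lemma~\ref{lem:bisect} bounds the probability for this $I$ by $\exp\{o(n)-0.3nt^2\}$. There are $\mathrm e^{o(n)}$ sets $I$. Hence $\Pb_0(A)$ is exponentially small, and~\eqref{eq:change} gives $\Pb(A)\to0$.

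By~\eqref{eq:exact}, it follows that $\nu\{\hf(x)+h(x)>1+\zeta_0\}\ip1/2$. Since $P_1\le2\bar P$, both~\eqref{eq:large} and $h(x)-1-\zeta_0=O_p(b_j(x))$ remain valid for $(x,\zeta_0)\sim\nu$. The events $\{\hf(x)+h(x)>1+\zeta_0\}$ and $\{\hf(x)>0\}$ therefore differ with vanishing probability. Thus $e_1(\hf)\ip1/2$. The argument for class $2$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the theorem fails for some $\rho$ and $t$. Then there is a sequence of models with $n\to\infty$, $\delta_n\to0$ and $p\le(1+\delta_n)n$, in which the following event has probability greater than $t$: some affine $f$ has $L(f)<\delta_n$ and $\max_k|e_k(f)-1/2|>t$. For large $n$ such an $f$ is nonconstant, and $e_k$ is continuous at nonconstant functions by Assumption~\ref{as:gp}. We can thus select one with rational coefficients, measurably.

If $p+1<n$, append independent standard normal features until $p+1=n$. This preserves both assumptions and the errors of the selected function. Couple an i.i.d.\ sample of size $n'$ to the training sample as above. Let $\hf$ be the selected function when it exists and the i.i.d.\ sample is contained in the training sample. Otherwise let $\hf$ interpolate the i.i.d.\ sample.

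The residual sum of squares of $\hf$ on the i.i.d.\ sample is at most $\delta_nn=o(n')$, and $0\le p+1-n'=o(n')$. Proposition~\ref{prop:iid} gives $e_k(\hf)\ip1/2$ for $k=1,2$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lda}}

Let $Z$ have rows $z_i^\top$. For $\lambda>0$, put $\Gamma=\operatorname{diag}(0,\lambda I_p)$ and $Q_\lambda=I-Z(Z^\top Z+\Gamma)^{-1}Z^\top$. This matrix has eigenvalues in $[0,1]$ and annihilates the vector $\mathbf 1$ of ones. For $v\in\R^n$,
\begin{equation}\label{eq:ridge}
v^\top Q_\lambda v=\min_{f\text{ affine}}\Bigl[\sum_i\{v_i-f(x_i)\}^2+\lambda\|\nabla f\|^2\Bigr].
\end{equation}

\begin{lemma}\label{lem:ridge}
Adding a point to a nonempty sample increases $\tr Q_\lambda$ by an amount in $[0,1]$. For a balanced sample with $n\ge4$, $\E\,y^\top Q_\lambda y\le2\,\E\tr Q_\lambda$.
\end{lemma}

\begin{proof}
With $M=(Z^\top Z+\Gamma)^{-1}$, we have $\tr Q_\lambda=n-p-1+\tr(M\Gamma)$. Adding a row $z$ raises $n$ by one and lowers the last term by $z^\top M\Gamma Mz/(1+z^\top Mz)\in[0,1]$.

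Now take $i\ne l$ in the same class, and compute $M$ without these two points. Put $\alpha_i=(1+z_i^\top Mz_i)^{-1/2}$ and $v_i=\alpha_iM^{1/2}z_i$, and likewise for $l$. The corresponding $2\times2$ block of $Q_\lambda$ is the inverse of $I_2+(z_i,z_l)^\top M(z_i,z_l)$. Hence
\[
(Q_\lambda)_{il}=-\alpha_i\alpha_l\sum_{q\ge0}(v_i^\top v_l)^{2q+1}.
\]
The summands all have the same sign, so the partial sums are dominated by $|(Q_\lambda)_{il}|\le1$. Given the other points, $x_i$ and $x_l$ are i.i.d., and the $q$th term has conditional expectation $-\|\E(\alpha_iv_i^{\otimes(2q+1)})\|^2\le0$. Thus $\E(Q_\lambda)_{il}\le0$.

Since $Q_\lambda\mathbf 1=0$, the form $y^\top Q_\lambda y$ is four times the sum of the entries in either class's diagonal block. Average over the two classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lda}]
Put ${\rm RSS}=n/(1+nD/4)$. By~\eqref{eq:loss} and Theorem~\ref{thm:main}, it suffices to prove ${\rm RSS}=o_p(n)$. The two sides of the threshold can be treated along separate subsequences.

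\step{The case $p\le n-2$.}
Here ${\rm RSS}$ is the least squares residual sum of squares, so it is at most $y^\top Q_\lambda y$. Letting $\lambda\downarrow0$ in Lemma~\ref{lem:ridge} gives $\E\,{\rm RSS}\le2(n-p-1)=o(n)$.

\step{Reduction for $p\ge n-1$.}
Let $X$ be the data matrix centered at the grand mean, $K=XX^\top$ and $A=K^+$. The kernel of $K$ is spanned by $\mathbf 1$, and $d=(2/n)X^\top y$. Write the projection of $d$ onto the range of $W$ as $X^\top\alpha$, with $\alpha$ orthogonal to $\mathbf 1$ and $y$. Then $D=\|\alpha\|^2$.

The vector $v=(2/n)y-\alpha$ minimizes $v^\top Kv$ subject to $v^\top\mathbf 1=0$ and $v^\top y=2$. Hence $v=2Ay/(y^\top Ay)$. Also $\|v\|^2=4/n+D$, and so
\[
{\rm RSS}=\frac4{\|v\|^2}=\frac{(y^\top Ay)^2}{\|Ay\|^2}.
\]
On $\mathbf 1^\perp$ we have $Q_\lambda=\lambda(K+\lambda I)^{-1}$, and thus $A=AQ_\lambda+Q_\lambda/\lambda$. It follows that $y^\top Ay\le\|Ay\|\,\|Q_\lambda y\|+n/\lambda$. Consequently,
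\begin{equation}\label{eq:imply}
\lambda\,y^\top Ay\ge2n\quad\Longrightarrow\quad{\rm RSS}\le4\|Q_\lambda y\|^2\le4\,y^\top Q_\lambda y .
\end{equation}

Fix $\delta\in(0,1/2)$. The function $\E\tr Q_\lambda$ increases continuously from $0$ to $n-1$, so we can choose a deterministic $\lambda=\lambda_n$ with $\E\tr Q_\lambda=\delta n$. We shall show that
\begin{equation}\label{eq:norm}
\lambda\,y^\top Ay/n\ip\infty .
\end{equation}
Given this, \eqref{eq:imply} and Lemma~\ref{lem:ridge} yield $\limsup\Pb({\rm RSS}>un)\le8\delta/u$ for every $u>0$. Since $\delta$ is arbitrary, the theorem follows.

\step{Many points lie close to the affine hull of the others.}
Take the coupled i.i.d.\ sample of size $n'$. Choose $m=o(n)$ with $p-n'+2=o(m)$, and call the first $n'-m$ points the \emph{core}. Let $Q'_\lambda$ be the matrix $Q_\lambda$ of the core.

By Lemma~\ref{lem:ridge}, replacing one point changes $\tr Q_\lambda$ by at most one. The Efron--Stein inequality gives $\operatorname{Var}(\tr Q_\lambda)\le n$. The core omits $o(n)$ points, so $\tr Q'_\lambda\ge\delta n/2$ with probability tending to one. At least $\delta n/4$ core indices then have $(Q'_\lambda)_{ii}\ge\delta/4$.

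For a core index $i$, let $\sigma_i'$ be the distance from $x_i$ to the affine hull of the other core points. Let $\sigma_i$ be its distance to the affine hull of all other points of the i.i.d.\ sample. Some affine function with gradient of length $1/\sigma_i'$ equals $1$ at $x_i$ and $0$ at the other core points. So~\eqref{eq:ridge} gives $(Q'_\lambda)_{ii}\le\lambda/(\sigma_i')^2$.

Condition on the other core points, and project along their affine hull onto its orthogonal complement, which has dimension $m+p-n'+2$. The point $x_i$ and the $m$ points outside the core become i.i.d.\ nonzero vectors. Normalize them, add independent copies, and apply Lemma~\ref{lem:angle} to obtain
\[
\E(\sigma_i/\sigma_i')^2\le2\sqrt{(p-n'+2)/m}\to0 .
\]
By Markov's inequality there is a sequence $J_n\to\infty$ such that, with probability tending to one, at least $\delta n/5$ indices satisfy $\lambda/\sigma_i^2\ge J_n$.

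\step{Label noise forces a large norm.}
The smallest gradient of an interpolator of the i.i.d.\ sample is linear in the labels. Write it as $\beta=\sum_iy_ia_i$. The vectors $a_i$ depend only on the points, and $\|a_i\|=1/\sigma_i$ for core indices. The smallest squared gradient length of an interpolator of the full sample is $y^\top Ay$. Hence $y^\top Ay\ge\|\beta\|^2$ with probability tending to one.

Let $g\sim\mathcal N(0,I_p)$ be independent of the data. For an index with $\lambda/\sigma_i^2\ge J_n$, the event $\sqrt\lambda\,|g^\top a_i|<J_n^{1/4}$ has conditional probability at most $J_n^{-1/4}$. With probability tending to one, at least $\delta n/10$ indices therefore satisfy $\sqrt\lambda\,|g^\top a_i|\ge J_n^{1/4}$. Apply (R) conditionally on the points and on $g$. It gives
\[
\Pb\bigl(\sqrt\lambda\,|g^\top\beta|\le u\sqrt n\bigr)\to0\qquad\text{for every fixed }u .
\]
Since $g^\top\beta=O_p(\|\beta\|)$, this proves~\eqref{eq:norm} and completes the proof of Theorem~\ref{thm:lda}.
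\end{proof}

\end{document}
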